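\documentclass[11pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dmin}{d_{\mathrm{min}}}
\newcommand{\dgv}{\delta_{\mathrm{GV}}}

\title{A Short Proof of the Coding Theorems for\\ Repeat Multiple Accumulate Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers binary codes in which a repetition code of rate $1/q$ is
followed by $M$ accumulators, each preceded by an independent uniform
interleaver. For $M=2$ and $q\ge3$, Kliewer, Zigangirov, Koller, and Costello
showed that almost all such codes have linearly growing minimum distance, with
a growth rate coefficient no smaller than a threshold given by an explicit
system of equations. A short, self-contained proof of this theorem, with the
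same threshold, is presented. One estimate covers all weights at once, and
neither Stirling's approximation nor a numerical check is needed. The argument
extends to $M\ge3$ and $q\ge2$. For fixed $q$, it also shows that the threshold
is within $O(1/M)$ of the Gilbert-Varshamov bound.
\end{abstract}

\begin{IEEEkeywords}
Repeat-accumulate codes, serial concatenation, uniform interleaver, minimum
distance, Gilbert-Varshamov bound
\end{IEEEkeywords}

\section{Introduction}

Among turbo-like codes, the repeat-accumulate (RA) codes of Divsalar, Jin, and
McEliece \cite{DJM98} have perhaps the simplest encoder: the message is
repeated, permuted, and replaced by its running sum modulo two. Their minimum
distance is sublinear in the block length \cite{KU98,BMS09}. Applying the last
two operations twice gives the repeat-accumulate-accumulate (RAA) codes, and
further rounds give the repeat multiple accumulate (RMA) codes. These keep the
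linear encoding time and can have linear distance, which has led to their
recent use in cryptography \cite{Blaze}.

Pfister and Siegel \cite{PS03} studied RMA codes with a number of accumulators
tending to infinity. Linear distance with two accumulators was established by
Pfister \cite{Pfi03} and by Bazzi, Mahdian, and Spielman \cite{BMS09}, with
small or unspecified constants. Kliewer, Zigangirov, Koller, and Costello
\cite{KZKC08} obtained a growth rate coefficient close to the Gilbert-Varshamov
bound (GVB) by maximizing the exponent $f$ of the average weight enumerator.
Their proof treats five regimes of sublinear weights separately and then
examines the boundary of the domain of $f$, in part numerically. Ravazzi and
Fagnani \cite{RF09} proved that the failure probability is inverse polynomial
and that the coefficients converge to the GVB, and \cite{Blaze} gives bounds for
concrete block lengths. These later proofs compare the weight entering the last
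accumulator with a cutoff, such as $\log^2N$ for block length $N$. They use $f$
above the cutoff and a separate combinatorial analysis below it (see the account
in \cite[Sec.~2.1]{BR25}). The same plan is followed for related ensembles in
\cite{BR25,Zha26}.

In the following, we prove the main theorem of \cite{KZKC08}, for binary RAA
codes of rate $1/q\le1/3$, without dividing the weights into ranges. The
difficulty is that the maximum of $f$ below the threshold is zero, not negative,
so that a factor polynomial in $N$ ruins the union bound. Two observations
remove it.
\begin{enumerate}
\item The exponent $f$ bounds each term of the union bound up to a factor that
depends only on the intermediate weights, and not on $N$.
\item Lowering the relative output weight from the threshold by any fixed amount
gains a factor that is exponentially small in the weight entering the last
accumulator.
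\end{enumerate}
The union bound is therefore dominated by a convergent series that does not
depend on $N$. Each of its terms tends to zero, and so does the sum.

The first moment method, the function $f$, and the equations for its stationary
points are taken from \cite{KZKC08}. The related fact that $f$ is negative below
the threshold once the last input weight is bounded from below is used in
\cite{RF09,Blaze,BR25}. Our contribution is the uniform estimate just described,
together with a short argument that the threshold is attained at a stationary
point. No earlier result on these codes is assumed.

Section~II bounds the effect of one accumulator, and Section~III proves the
theorem for RAA codes. Section~IV covers three or more accumulators at rates
$1/q\le1/2$ and the approach to the GVB. Section~V concludes the paper.

\section{Weight spectrum bounds for repeat-accumulate codes}

Fix $q\ge2$ and let $N=qK$. Each bit of a binary message of length $K$ and
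weight $w$ is repeated $q$ times, giving a word of weight $d_0=qw$. The word
then passes through $M$ stages. Each stage applies a uniformly random
permutation, independent of the others, followed by the accumulator
$(v_i)\mapsto(v_1+\dots+v_i \bmod 2)$. We write $d_\ell$ for the weight after
stage $\ell$ and $\dmin$ for the minimum distance. A number $\hat\rho$ is a
lower bound on the asymptotic growth rate coefficient if
$\Pr(\dmin\le\rho N)\to0$ as $N\to\infty$ for every $\rho<\hat\rho$.

Let $H$ be the binary entropy function in nats, and put
\[
z(\beta)=2\sqrt{\beta(1-\beta)} .
\]
This function increases from $0$ to $1$ on $[0,1/2]$. For
$0\le\alpha\le2\beta\le1$, let $I(\alpha,\beta)$ be the mutual information of
two bits that equal one with probabilities $\alpha$ and $\beta$, and both equal
one with probability $\alpha/2$. Thus $I$ is continuous and nonnegative, and it
vanishes if $\alpha=0$ or $\beta=1/2$. Conditioning on either bit gives
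\begin{align}
I(\alpha,\beta)&=H(\beta)-\alpha\ln2-(1-\alpha)H(x),
 & x&=\frac{\beta-\alpha/2}{1-\alpha},\label{eq:I1}\\
I(\alpha,\beta)&=H(\alpha)-\beta H(p)-(1-\beta)H(p'),
 & p&=\frac{\alpha}{2\beta},\quad p'=\frac{\alpha}{2(1-\beta)}.\label{eq:I2}
\end{align}
Note that $p\ge p'$, $x\le\beta$, and $1-2\beta=(1-\alpha)(1-2x)$. For
$0<\alpha<2\beta$, differentiating \eqref{eq:I1} yields
\begin{equation}
\frac{\partial I}{\partial\alpha}=-\ln z(x),\qquad
\frac{\partial I}{\partial\beta}=\ln\frac{(1-\beta)x}{\beta(1-x)}
=\ln\frac{1-p}{1-p'} .
\label{eq:dI}
\end{equation}

\begin{lemma}\label{lem:I}
The function $I$ is nondecreasing in $\alpha$. If $0<\beta\le\beta'\le1/2$ and
$0\le\alpha\le2\beta$, then
\begin{equation}
I(\alpha,\beta)\ge I(\alpha,\beta')+\alpha\ln\frac{z(\beta')}{z(\beta)} .
\label{eq:gain}
\end{equation}
In particular, $I(\alpha,\beta)\ge-\alpha\ln z(\beta)$.
\end{lemma}

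\begin{proof}
By \eqref{eq:dI}, $\partial I/\partial\alpha\ge0$. Since $t+\ln(1-t)$ is
decreasing, we also have
$\partial I/\partial\beta\le p'-p=-\alpha\,\frac{d}{d\beta}\ln z(\beta)$.
Integrate from $\beta$ to $\beta'$. The last claim is the case $\beta'=1/2$.
\end{proof}

The special case $\beta'=1/2$ is a familiar bound of Bhattacharyya type; compare
\cite{Pfi03,RF09} and the appendix of \cite{KZKC08}. We next show that $I$
governs one stage of the encoder. Counting runs, as we do here, is the usual way
to derive the weight enumerator of the accumulator \cite{DJM98}. For a weight
$a$, write
\[
\bar a=\min(a/N,\,1/2).
\]

\begin{lemma}\label{lem:stage}
Let $1\le a,b\le N$ be integers. The probability that one stage maps a given
word of weight $a$ to a word of weight at most $b$ is zero if $a>2b$. Otherwise
it is at most $4a\,e^{-NI(\bar a,\bar b)}$.
\end{lemma}

\begin{proof}
After the permutation, the ones occupy a uniformly random set
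$\{t_1<\dots<t_a\}$. Put $t_0=0$ and $t_{a+1}=N+1$. The gaps $g_i=t_{i+1}-t_i$,
$0\le i\le a$, form a uniformly random composition of $N+1$, so they are
exchangeable. The output weight $g_1+g_3+\cdots$ is a sum of $\lceil a/2\rceil$
gaps and hence has the distribution of $t_{\lceil a/2\rceil}$. The probability
in question is therefore $S/\binom Na$, where $S$ counts the words of weight $a$
with at least $a/2$ ones in the first $b$ positions. If $a>2b$, then $S=0$. If
$b\ge N/2$, the bound is trivial. In the remaining case let $\alpha=a/N$ and
$\beta=b/N$.

Draw independent bits that equal one with probability $p$ in the first $b$
positions and $p'$ elsewhere. Each of the two blocks has $a/2$ ones in
expectation. Because $p\ge p'$, moving a one into the first block does not lower
the probability of a word. So every word counted by $S$ has probability at least
$e^{-bH(p)-(N-b)H(p')}$, and \eqref{eq:I2} gives
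$S\le e^{N(H(\alpha)-I(\alpha,\beta))}$.

A binomial variable with parameters $N$ and $\alpha$ has mean and mode $a$. By
Markov's inequality, it lies in $\{0,\dots,2a-1\}$ with probability at least
$1/2$. Hence $\binom Na e^{-NH(\alpha)}\ge1/(4a)$. It follows that
$S/\binom Na\le4a\,e^{-NI(\alpha,\beta)}$, and
$I(\alpha,\beta)\ge I(\bar a,\bar b)$ by Lemma~\ref{lem:I}.
\end{proof}

Finally, concavity of the logarithm gives
$H(\alpha)+\alpha\ln s\le\ln(1+s)\le s$ for $s>0$. Taking $s=z(\beta)^q$, and
using Lemma~\ref{lem:I} and $z(\beta)^2\le4\beta$, we bound the exponent of the
RA ensemble by
\begin{equation}
\frac{H(\alpha)}q-I(\alpha,\beta)\le\frac{z(\beta)^q}{q}
\le2\beta\,z(\beta)^{q-2}\qquad(\beta>0).
\label{eq:RA}
\end{equation}

\section{Weight spectrum and minimum distance of\\ repeat-accumulate-accumulate codes}

Let $M=2$. On the compact set
$\G=\{(\alpha,\beta,\rho)\in[0,1/2]^3:\alpha\le2\beta,\ \beta\le2\rho\}$ define
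\begin{equation}
f(\alpha,\beta,\rho)=\frac{H(\alpha)}q-I(\alpha,\beta)-I(\beta,\rho).
\label{eq:f}
\end{equation}
By \eqref{eq:I1}, this is the function $f$ of \cite{KZKC08}.\footnote{Values of
$\alpha$ and $\beta$ above $1/2$ are also allowed in \cite{KZKC08}. They do not
change the maximum. Indeed, \eqref{eq:I2} is symmetric under
$\beta\mapsto1-\beta$ and nondecreasing in $\alpha$, so replacing a coordinate
$t>1/2$ by $1-t$ does not decrease $f$.} Define the threshold
\begin{equation}
\hat\rho=\inf\{\rho:(\alpha,\beta,\rho)\in\G,\ \alpha>0,\
f(\alpha,\beta,\rho)\ge0\}.
\label{eq:thr}
\end{equation}
From \eqref{eq:RA} and Lemma~\ref{lem:I}, every point in \eqref{eq:thr}
satisfies $0\le\beta\,[2z(\beta)^{q-2}+\ln z(\rho)]$ with $\beta>0$, that is,
\begin{equation}
z(\rho)\ge\exp\bigl(-2z(\beta)^{q-2}\bigr).
\label{eq:away}
\end{equation}
We first show that $\hat\rho$ is positive and arises from the equations of
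\cite{KZKC08},
\begin{align}
\beta&=\frac12-\frac{1-\alpha}2
 \sqrt{1-\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^{2/q}},\label{eq:s1}\\
\rho&=\frac12-\frac{1-\beta}2
 \sqrt{1-\Bigl(\frac{1-\beta}{\beta}\cdot
 \frac{\beta-\alpha/2}{1-\beta-\alpha/2}\Bigr)^{2}} .\label{eq:s2}
\end{align}

\begin{lemma}\label{lem:thr}
Let $q\ge3$. Then $0<\hat\rho<1/2$, and the maximum of $f$ over the points of
$\G$ with $\rho=\hat\rho$ is zero. It is attained at a solution of
\eqref{eq:s1} and \eqref{eq:s2} with $\alpha>0$.
\end{lemma}

\begin{proof}
Since $f(\frac12,\frac12,\frac12)>0$, continuity gives $\hat\rho<1/2$. Let
$(\alpha,\beta,\hat\rho)$ be a limit of points in \eqref{eq:thr}. It satisfies
$f\ge0$ and \eqref{eq:away}. As $z(\hat\rho)<1$ and $q\ge3$, \eqref{eq:away}
forces $\beta>0$. Hence $\hat\rho\ge\beta/2>0$ and $I(\beta,\hat\rho)>0$, and
then $f\ge0$ forces $\alpha>0$. If $f$ were positive at any point with
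$\rho=\hat\rho$, it would stay positive after scaling that point by a factor
slightly below one, contrary to \eqref{eq:thr}. So our point is a maximizer,
with value zero.

Put $y=(\hat\rho-\beta/2)/(1-\beta)$. By \eqref{eq:dI},
\begin{equation}
\frac{\partial f}{\partial\alpha}=\frac1q\ln\frac{1-\alpha}{\alpha}+\ln z(x),
\qquad
\frac{\partial f}{\partial\beta}=\ln\frac{\beta(1-x)}{(1-\beta)x}+\ln z(y).
\label{eq:df}
\end{equation}
If $x=0$, the first derivative tends to $-\infty$ as we approach $\alpha$ from
below, so decreasing $\alpha$ would increase $f$. Thus $x>0$. Now $\beta$ can
be decreased within $\G$, and the same reasoning gives $y>0$. As both variables
can be decreased, both derivatives are nonnegative. Since $y<1/2$, the second
would be negative if $\beta=1/2$. So $x\le\beta<1/2$, and then the first would
be negative if $\alpha=1/2$.

The maximizer is therefore interior, and both derivatives vanish. This
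determines $z(x)$ and $z(y)$. Substituting into
$1-2\beta=(1-\alpha)\sqrt{1-z(x)^2}$ and
$1-2\hat\rho=(1-\beta)\sqrt{1-z(y)^2}$ gives \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\begin{lemma}\label{lem:union}
Let $q\ge3$ and $0<\rho<\hat\rho$. Then $\Pr(\dmin\le\rho N)\to0$ as
$N\to\infty$.
\end{lemma}

\begin{proof}
Let $d_2=\lfloor\rho N\rfloor$ and $c=\ln(z(\hat\rho)/z(\rho))>0$. There are
$\binom Kw\le e^{KH(\bar d_0)}$ messages of weight $w$. The union bound and two
applications of Lemma~\ref{lem:stage} give
\begin{equation}
\Pr(\dmin\le\rho N)\le\sum_{w,\,d_1}16\,d_0d_1\,
e^{Nf(\bar d_0,\bar d_1,\bar d_2)},
\label{eq:union}
\end{equation}
where $1\le w\le K$, $1\le d_1\le N$, $d_0=qw\le2d_1$, and $d_1\le2d_2$. By
\eqref{eq:gain} and Lemma~\ref{lem:thr},
\begin{equation}
f(\bar d_0,\bar d_1,\bar d_2)\le f(\bar d_0,\bar d_1,\hat\rho)-c\,\bar d_1
\le-c\,\bar d_1 .
\label{eq:slack}
\end{equation}
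Since $N\bar d_1\ge d_1/2$, each term in \eqref{eq:union} is at most
$32\,d_1^2e^{-cd_1/2}$. This bound does not depend on $N$, and it is summable
because $w\le d_1$. For fixed $w$ and $d_1$, Lemma~\ref{lem:I} gives
\[
Nf(\bar d_0,\bar d_1,\bar d_2)\le KH(\bar d_0)+N\bar d_0\ln z(\bar d_1)
=-\frac{(q-2)w}{2}\ln N+O(1)\longrightarrow-\infty .
\]
By dominated convergence, the sum in \eqref{eq:union} tends to zero.
\end{proof}

The two lemmas together give the main theorem of \cite{KZKC08}.

\begin{theorem}\label{th:RAA}
Let $q\ge3$. Among the solutions of \eqref{eq:s1} and \eqref{eq:s2} with
$0<\alpha\le1/2$ and $f\ge0$, the smallest value of $\rho$ is $\hat\rho$, and
$0<\hat\rho<1/2$. The maximum of $f$ over $\alpha$ and $\beta$ is zero for
$0<\rho\le\hat\rho$ and positive for $\hat\rho<\rho\le1/2$. For every
$\rho<\hat\rho$, the fraction of RAA codes of rate $1/q$ with $\dmin>\rho N$
tends to one as $N\to\infty$.
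\end{theorem}

\begin{proof}
For $0<\alpha\le1/2$, the square roots in \eqref{eq:s1} and \eqref{eq:s2} lie
in $[0,1]$; for the second, use $x\le\beta$. So every solution lies in $\G$, and
the first claim follows from \eqref{eq:thr} and Lemma~\ref{lem:thr}. By
\eqref{eq:gain}, $f$ is strictly increasing in $\rho$ when $\beta>0$. Together
with $f(0,0,\rho)=0$ and Lemma~\ref{lem:thr}, this proves the second claim. The
third is Lemma~\ref{lem:union}.
\end{proof}

\section{Weight spectrum and minimum distance of\\ repeat multiple accumulate codes}

For general $M$, let $\G_M$ consist of the vectors
$\boldsymbol\gamma=(\beta_0,\dots,\beta_M)\in[0,1/2]^{M+1}$ with
$\beta_{\ell-1}\le2\beta_\ell$ for all $\ell$, and define
\[
f(\boldsymbol\gamma)=\frac{H(\beta_0)}q-\sum_{\ell=1}^MI(\beta_{\ell-1},\beta_\ell),
\qquad
\hat\rho_M=\inf\{\beta_M:\boldsymbol\gamma\in\G_M,\ \beta_0>0,\
f(\boldsymbol\gamma)\ge0\}.
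\]
Dropping the terms with $\ell>2$ only increases $f$. Inequality \eqref{eq:away}
was derived for all $q\ge2$, and it gives $z(\beta_2)\ge e^{-2}$ whenever
$\beta_0>0$ and $f\ge0$. Thus, for $M\ge2$,
\begin{equation}
\beta_0>0\ \text{ and }\ f(\boldsymbol\gamma)\ge0
\quad\Longrightarrow\quad\beta_2\ge e^{-4}/4 .
\label{eq:awayM}
\end{equation}
The system of equations in \cite{KZKC08} now consists of \eqref{eq:s1} for
$(\beta_0,\beta_1)$ and \eqref{eq:s2} for each triple
$(\beta_{\ell-1},\beta_\ell,\beta_{\ell+1})$, $1\le\ell<M$.

\begin{theorem}\label{th:RMA}
Let $q\ge2$ and $M\ge3$. Among the solutions of this system with
$0<\beta_0\le1/2$ and $f\ge0$, the smallest value of $\beta_M$ is $\hat\rho_M$,
and $0<\hat\rho_M<1/2$. The maximum of $f$ subject to $\beta_M=\rho$ is zero for
$0<\rho\le\hat\rho_M$ and positive for $\hat\rho_M<\rho\le1/2$. For every
$\rho<\hat\rho_M$, the fraction of RMA codes of rate $1/q$ with $M$ accumulators
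and $\dmin>\rho N$ tends to one as $N\to\infty$.
\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:thr}, $\hat\rho_M<1/2$. Take a limit $\boldsymbol\gamma$ of
points in the definition of $\hat\rho_M$ with $\beta_M=\hat\rho_M$. By
\eqref{eq:awayM}, $\beta_2>0$, so $\beta_{M-1}>0$ and $\hat\rho_M>0$. Then
$I(\beta_{M-1},\beta_M)>0$, which forces $\beta_0>0$. The scaling argument shows
that $\boldsymbol\gamma$ maximizes $f$ subject to $\beta_M=\hat\rho_M$, with
value zero.

Put $x_\ell=(\beta_\ell-\beta_{\ell-1}/2)/(1-\beta_{\ell-1})$. As in
\eqref{eq:df}, $\partial f/\partial\beta_\ell=L_\ell+\ln z(x_{\ell+1})$ for
$0\le\ell<M$, where
\[
L_0=\frac1q\ln\frac{1-\beta_0}{\beta_0},\qquad
L_\ell=\ln\frac{\beta_\ell(1-x_\ell)}{(1-\beta_\ell)x_\ell}\quad(\ell\ge1).
\]
If $\ell=0$ or $x_\ell>0$, then $L_\ell$ is finite and $\beta_\ell$ can be
decreased, so maximality forces $x_{\ell+1}>0$. By induction, all $x_\ell$ are
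positive and all these derivatives are nonnegative. If some $\beta_\ell$ equaled
$1/2$, the largest such $\ell$ would have $L_\ell=0$ and $z(x_{\ell+1})<1$, a
contradiction. So the maximizer is interior and solves the system. The first two
claims now follow as in Theorem~\ref{th:RAA}, with $\beta_{M-1}$ in place of
$\beta$.

Let $0<\rho<\hat\rho_M$, $d_M=\lfloor\rho N\rfloor$, and
$c=\ln(z(\hat\rho_M)/z(\rho))$. Lemma~\ref{lem:stage} gives
\[
\Pr(\dmin\le\rho N)\le\sum_{w,\,d_1,\dots,d_{M-1}}
4^Md_0\cdots d_{M-1}\,e^{Nf(\bar d_0,\dots,\bar d_M)},
\]
summed over positive weights with $d_{\ell-1}\le2d_\ell$. Write $m=d_{M-1}$. As
in \eqref{eq:slack}, $Nf\le-cm/2$. All of $d_0,\dots,d_{M-1}$ are at most
$2^Mm$, so the prefactor and the number of terms with a given $m$ are bounded by
polynomials in $m$. The sum is again dominated by a convergent series
independent of $N$. For fixed $w,d_1,\dots,d_{M-1}$, a list that includes $d_2$,
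Lemma~\ref{lem:I} applied to the first two stages gives
\[
Nf\le-\frac{(q-2)w+d_1}{2}\ln N+O(1)\longrightarrow-\infty .
\]
Dominated convergence completes the proof.
\end{proof}

Table~\ref{tab} lists the numerical solutions reported in \cite{KZKC08}, which
play no role in our proofs. The GVB is the number $\dgv<1/2$ with
$H(\dgv)=(1-1/q)\ln2$.

\begin{table}[htb]
\caption{Thresholds and the GVB, as evaluated in \cite{KZKC08}.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$   & 2      & 3      & 4      & 5      & 6\\ \hline\hline
$M=2$ & --     & 0.1323 & 0.1911 & 0.2286 & 0.2549\\ \hline
$M=3$ & 0.1034 & 0.1731 & 0.2143 & 0.2428 & 0.2643\\ \hline
GVB   & 0.1100 & 0.1740 & 0.2145 & 0.2430 & 0.2644\\ \hline
\end{tabular}
\end{table}

It remains to show that the gap to the GVB vanishes as $M$ grows. This was
asserted in \cite{KZKC08} and proved in \cite{RF09}; it is noted in \cite{BR25}
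that no rate of convergence was known. By \eqref{eq:I2} and concavity of $H$,
\[
H(\alpha)-I(\alpha,\beta)=\beta H(1-p)+(1-\beta)H(p')\le H(\beta).
\]
That is,
\begin{equation}
I(\alpha,\beta)\ge H(\alpha)-H(\beta),\qquad
\text{with equality if }\alpha=2\beta(1-\beta).
\label{eq:ent}
\end{equation}
This inequality is known (see \cite[Prop.~3.6]{Zha26}), as is the monotonicity
of the spectra in $M$ \cite{RF09} that underlies the deletion step below.

\begin{theorem}\label{th:GV}
For $q\ge2$ and $M\ge3$,
\[
0\le H(\dgv)-H(\hat\rho_M)\le\frac{4e^4\ln2}{q\,(M-2)} .
\]
In particular, $\dgv-\hat\rho_M=O(1/M)$ for fixed $q$.
\end{theorem}

\begin{proof}
Choosing $\beta_M=\dgv$ and $\beta_{\ell-1}=2\beta_\ell(1-\beta_\ell)$ gives
$f=H(\dgv)-(1-1/q)H(\beta_0)\ge0$ by \eqref{eq:ent}. Hence
$\epsilon=H(\dgv)-H(\hat\rho_M)\ge0$.

Now let $\boldsymbol\gamma$ be the maximizer found in the proof of
Theorem~\ref{th:RMA}, and put $I_\ell=I(\beta_{\ell-1},\beta_\ell)$. Since
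$f(\boldsymbol\gamma)=0$, we have $\sum_\ell I_\ell\le(\ln2)/q$. Telescoping
\eqref{eq:ent} gives $H(\beta_\ell)\le H(\hat\rho_M)+(\ln2)/q=\ln2-\epsilon$ for
every $\ell$. With $u=1-2\beta_\ell$, it follows that
\[
-\ln z(\beta_\ell)=\sum_{n\ge1}\frac{u^{2n}}{2n}
\ge\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}=\ln2-H(\beta_\ell)\ge\epsilon .
\]
By \eqref{eq:ent} and $I\ge0$, we have
$I(\alpha,\beta)\ge(H(\alpha)-H(\beta))/q$. So deleting the first coordinate of
a vector does not decrease $f$, and neither does deleting the last. Every three
consecutive coordinates of $\boldsymbol\gamma$ therefore have $f\ge0$, and
\eqref{eq:awayM} gives $\beta_\ell\ge e^{-4}/4$ for all $\ell\ge2$. By
Lemma~\ref{lem:I}, $I_\ell\ge\epsilon\,e^{-4}/4$ for $3\le\ell\le M$. Summing
over these $M-2$ values proves the bound. The last claim follows from
$\epsilon\ge H'(\dgv)(\dgv-\hat\rho_M)$.
\end{proof}

\section{Concluding remarks}

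We have recovered the growth rate coefficients of \cite{KZKC08} for binary RAA
codes with $q\ge3$ and for RMA codes with $M\ge3$ and $q\ge2$. The distance
bound rests on a tail estimate whose prefactor is independent of the block
length (Lemma~\ref{lem:stage}) and on the gain \eqref{eq:gain} from lowering the
output weight. Constant weights are the only ones that need a direct
calculation. That calculation fails for $q=M=2$, a case also excluded in
\cite{KZKC08}.

Dominated convergence shows that the fraction of bad codes vanishes, but does not
say how fast; quantitative bounds are given in \cite{RF09,Blaze}. We have not
treated the randomly punctured ensembles that \cite{KZKC08} considers in
addition to its main result.

\end{document}
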